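# THE LIMIT POINTS OF THE REDUCTION FACTORS OF THE CONJUGATE GRADIENT METHOD IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method is applied, in exact arithmetic, to a quadratic functional whose Hessian is bounded, uniformly positive and has infinite spectrum. For every $N$, the factors by which $N$ consecutive steps reduce the functional are studied. Main results: for every nonterminating start the limit points of these factors lie in an interval whose ends are given by two Markov moment problems; for a dense $G_\delta$ set of starts they fill this interval. For $N=1$ both ends are elementary. Converses of known sufficient conditions for superlinear convergence and for the existence of a limiting factor are deduced.

**1. Introduction.** Let $U$ be a real Hilbert space and $Q(u)=\frac12\langle u,Hu\rangle$, where $H$ is selfadjoint and $\operatorname{sp}(H)\subset[m,1]$, $m>0$. Started at a point with gradient $g_0$, the conjugate gradient method (CGM) produces values $Q_0\ge Q_1\ge\cdots$. The spectrum is assumed to be infinite, since otherwise the method always terminates.

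Fortuna [1] proved that $b_n^2\le Q_{n+1}/Q_n\le b_n^2/m^2$, where $b_n$ are the off-diagonal entries of a Jacobi matrix determined by $H$ and $g_0$. His theorem thus reduces superlinear convergence to a question about the $b_n$. It leaves a factor $m^{-2}$ undetermined, and it does not say which behavior occurs for a given Hessian.

Let $S$ be the set of accumulation points of $\operatorname{sp}(H)$ and $[\alpha,\beta]$ its convex hull. The components of $[\alpha,\beta]\setminus S$ are called *gaps*. Let $\mu_g$ be the spectral measure of $g$, let $\mu_g'$ be the density of its absolutely continuous part, and put $\Sigma(g)=\{\mu_g'>0\}$. Let $\Sigma$ be the essential union of the sets $\Sigma(g)$, that is, the essential support of the absolutely continuous spectrum of $H$. These sets are defined up to Lebesgue null sets and are taken inside $S$. Lebesgue measure is written $|\cdot|$.

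The closest earlier results are these.

P1. If $H$ is a compact perturbation of an operator annihilated by a polynomial of degree $N$, then $Q_{n+N}/Q_n\to0$; see [1], [2]. Estimates for compact perturbations of the identity are given in [3], [4].

P2. The behavior of $Q_n^{1/n}$ is governed by logarithmic potential theory [5], [6], and the geometric means of the $b_n$ are asymptotically bounded below in terms of $|\Sigma(g_0)|$ [7], [8]. These results average over many steps.

P3. If $\Sigma(g_0)$ fills $[\alpha,\beta]$, the Jacobi entries converge by the theorem of Rakhmanov and Denisov [9], [10], and so does $Q_{n+1}/Q_n$. Limit points of the entries for finitely many intervals are studied in [11], [12].

P4. If $|\Sigma(g_0)|>0$, then $\liminf b_n>0$ [13], with a lower bound depending only on $\Sigma(g_0)$ [14].

Here the set of limit points of $Q_{n+N}/Q_n$ is found exactly, for every $H$ as above, every $N$, and all $g_0$ in a dense $G_\delta$ subset of $U$. Nothing is assumed about the shape or the type of the spectrum. For $N=1$ this set is the interval

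$$\left[\ \tanh^2\Big(\frac14\int_\Sigma\frac{dt}{t}\Big),\ \ \tanh^2\Big(\frac12\log\frac\beta\alpha-\frac14\int_\Sigma\frac{dt}{t}\Big)\ \right].$$

For every nonterminating $g_0$ the limit points lie in the corresponding interval formed with $\Sigma(g_0)$.

The proof uses Remling's theorem on right limits [11], which rests on work of Breimesser and Pearson [15], and a closure property from [16]. Both are stated in § 2. Exponential representations are the classical tool of Markov's moment problem [17], and they are applied to reflectionless operators in [14], [18]. The hyperbolic tangent enters as in Pommerenke's computation of analytic capacity [19]. The correspondence between isolated masses and polynomial factors is familiar from orthogonal polynomials [20]; the version needed is proved below.

In § 2 the reduction factor is expressed through a moment problem. In §§ 3 and 4 it is minimized and maximized over changes of the spectral measure. In § 5 these changes are imitated by small perturbations of $g_0$, which gives the theorem. The last section contains consequences and examples.

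**2. The reduction factor and a problem of moments.** Fix $N\ge1$ and write $l=n+N$. A real measurable function $\zeta$ is *admissible* for a bounded weight $w\ge 0$ if it vanishes outside $[\alpha,\beta]$, satisfies $|\zeta|\le w$, does not take both signs in any one gap (all up to null sets), and

$$\int\zeta(t)\,t^k\,dt=0,\qquad 0\le k\le N-2.\tag{1}$$

Let $D_N(w)$ be the supremum of $|\int\zeta\,dt/t|$ over admissible $\zeta$. For $E\subset S$ put

$$\lambda_N^-(E)=\tanh^2\big(\tfrac12D_N(\tfrac12\chi_E)\big),\qquad \lambda_N^+(E)=\tanh^2\big(\tfrac12D_N(1-\tfrac12\chi_E)\big).\tag{2}$$

Condition (1) implies

$$\int\zeta\,\frac{dt}{t}=\int\zeta p\,\frac{dt}{t}\qquad\text{if }\deg p<N,\ p(0)=1.\tag{3}$$

Measures are finite, positive and carried by $[m,1]$ unless stated otherwise. Put

$$Q_n(\mu)=\tfrac12\min\Big\{\int P^2\,\frac{d\mu}{t}:\ \deg P\le n,\ P(0)=1\Big\},\qquad q_n(\mu)=\frac{Q_{n+N}(\mu)}{Q_n(\mu)}.$$

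The CGM gives $Q_n=Q_n(\mu_{g_0})$ [1, § 2]. One has $Q_n(\mu)>0$ exactly when $\operatorname{supp}\mu$ has more than $n$ points. The function $Q_n$ is weakly continuous, since it is upper semicontinuous and is a quotient of Gram determinants where it is positive. The ratio $q_n$ is unchanged when $\mu$ is multiplied by a constant, and

$$q_n(e^\phi\mu)\le e^{2\sup|\phi|}q_n(\mu).\tag{4}$$

Let $\mu$ have infinite support, orthonormal polynomials $p_k$, and Jacobi matrix with diagonal entries $a_k$ and off-diagonal entries $b_k$. The resolvent of this matrix has the entries

$$G_{ik}(z)=\int\frac{p_ip_k\,d\mu}{t-z}=p_i(z)\int\frac{p_k\,d\mu}{t-z},\qquad i\le k.\tag{5}$$

For functions, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(d\mu/t)$. Thus

$$\sum|c_k|^2\le\Big\|\sum c_kp_k\Big\|^2\le m^{-1}\sum|c_k|^2.\tag{6}$$

Let $V_k=\operatorname{lin}\{t,\dots,t^k\}$, let $\Pi_k$ be the orthogonal projection onto $V_k$, and let $v_k=p_k/\|p_k\|$. Then $V_k^\perp$ is the closed span of $p_k,p_{k+1},\dots$. Hence $P_k=p_k/p_k(0)$ is the minimizer for $Q_k(\mu)$, and

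$$V_l\ominus V_n\subset\operatorname{lin}\{p_n,\dots,p_l\}.\tag{7}$$

Since $P_n-P_l\in V_l$, one has $(P_n,P_l)=\|P_l\|^2$. Therefore

$$q_n(\mu)=(v_n,v_l)^2=\frac{G_{nl}(0)^2}{G_{nn}(0)G_{ll}(0)}.\tag{8}$$

Let $\mathcal J$ be the set of two-sided Jacobi matrices $J$ with $b_k\ge0$ and spectrum in $[m,1]$. It is compact under entrywise convergence. This convergence implies weak convergence of the spectral measures of the basis vectors $e_k$, so it preserves inclusion of the spectrum in a fixed closed set. The resolvent entries of $J$ are again written $G_{ik}$, and

$$R=G_{0N}^2/(G_{00}G_{NN}).$$

Note that $R=0$ if $b_0\cdots b_{N-1}=0$.

Extend the Jacobi matrix of $\mu$ to negative indices by taking $b_k=0$ and $a_k\in\operatorname{supp}\mu$. Let $J_n(\mu)\in\mathcal J$ have the entries $a_{n+k},b_{n+k}$. By (8), $J_{n_j}(\mu_j)\to J$ implies $q_{n_j}(\mu_j)\to R(0)$. The limit points of $J_n(\mu)$ as $n\to\infty$ are the *right limits* of $\mu$.

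For $|E|>0$, a matrix $J$ is *reflectionless* on $E$ if all $b_k>0$ and the solutions $y^\pm(z)$ of $Jy=zy$ that are square summable at $\pm\infty$, normalized by $y^\pm_0=1$, satisfy $y_k^-(t+i0)=\overline{y_k^+(t+i0)}$ for all $k$ and almost all $t\in E$. For $|E|=0$ there is no condition. The following facts are quoted from [11, Theorem 1.4 and (1.3)] and [16, Proposition 3.1].

(R) *Every right limit of $\mu$ is reflectionless on $\{\mu'>0\}$, and its spectrum consists of accumulation points of $\operatorname{supp}\mu$. The matrices reflectionless on a given set form a closed subset of $\mathcal J$.*

If $b_0\cdots b_{N-1}>0$, let $J'$ be the block of $J$ with indices $1,\dots,N-1$, and put

$$T(z)=\det(z-J')/(b_0\cdots b_{N-1}),$$

where an empty determinant equals 1. The open upper half-plane is denoted by $\mathbb C_+$.

LEMMA 1. *Let $J\in\mathcal J$ and $b_0\cdots b_{N-1}>0$, and let $\Omega$ be the complement in $\mathbb C$ of the convex hull of $\operatorname{sp}(J)$. There are an analytic square root $F$ of $R$ on $\Omega$ and a real function $\xi$, vanishing outside that hull, such that*

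$$L(z):=\log\frac{1+F(z)}{1-F(z)}=\int\frac{\xi(t)\,dt}{t-z}.$$

*The function $\xi$ satisfies* (1), *$|\xi|\le1$ and $T\xi\ge0$, and $\operatorname{Im}(TL)>0$ on $\mathbb C_+$. If $J$ is reflectionless on $E$, then $|\xi|=\frac12$ almost everywhere on $E$.*

*Proof.* Let $M$ be the block of $(J-z)^{-1}$ with indices $0,N$. The Schur complement formula gives

$$M^{-1}=\begin{pmatrix}A_0&1/T\\ 1/T&A_N\end{pmatrix},\qquad A_0,A_N\sim-z\quad(z\to\infty).$$

This matrix has definite imaginary part for nonreal $z$, negative on $\mathbb C_+$, and it is definite for real $z\in\Omega$. Multiply its off-diagonal entries by $\tau\in[0,1]$. The new matrix is a convex combination of $M^{-1}$ and its diagonal, so it has the same properties. Hence $A_0A_N-\tau^2/T^2\ne0$ on $\Omega$.

Let $\Psi\sim z$ be the analytic square root of $A_0A_N$ on $\Omega$, and put $F=-1/(T\Psi)$. Then $F^2=R$, and $F$ omits $(-\infty,-1]\cup[1,\infty)$. So the principal logarithm $L$ is analytic on $\Omega$, is real on $\Omega\cap\mathbb R$, and satisfies $|\operatorname{Im}L|<\pi$ and $L=O(z^{-N})$. This gives the representation with $\pi\xi(t)=\operatorname{Im}L(t+i0)$, together with (1) and $|\xi|\le1$.

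Next,

$$TL=\int_0^1\frac{2TF\,d\tau}{1-\tau^2F^2}=2\int_0^1\frac{-\Psi}{A_0A_N-\tau^2/T^2}\,d\tau.$$

The square of the last integrand is the product of the diagonal entries of the inverse of the new matrix. For $z\in\mathbb C_+$ both entries lie in $\mathbb C_+$, so the integrand is not real. It behaves like $-1/z$ at infinity, and therefore lies in $\mathbb C_+$. Thus $\operatorname{Im}(TL)>0$ and $T\xi\ge0$.

In the reflectionless case $R=y_N^+/y_N^-$, so $|F(t+i0)|=1$ almost everywhere on $E$. The boundary values of $L$ are finite almost everywhere. Hence $e^L$ is purely imaginary and nonzero almost everywhere on $E$, and $|\xi|=\frac12$ there. ∎

In particular,

$$2\operatorname{artanh}\sqrt{R(0)}=\Big|\int\xi\,\frac{dt}{t}\Big|.\tag{9}$$

COROLLARY 1. *If $J\in\mathcal J$ is reflectionless on $E\subset S$, then $R(0)\ge\lambda_N^-(E)$.*

*Proof.* Assume $|E|>0$ and take $p=T/T(0)$. If $\zeta$ is admissible for $\frac12\chi_E$, then $|\zeta|\le|\xi|$. Since $\xi p$ has one sign, (3) gives $|\int\zeta\,dt/t|\le\int|\xi p|\,dt/t=|\int\xi\,dt/t|$. ∎

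Let $J_+$ be the block of $J$ with indices greater than $N$, and write

$$h(z)=b_N^2\,[(J_+-z)^{-1}]_{N+1,N+1}=\int\frac{d\rho(t)}{t-z}.$$

LEMMA 2. *In Lemma 1 assume $G_{00}\equiv G_{NN}$, and put $f=1/F$. Then*

$$f=-\frac{G_{00}}{G_{0N}},\qquad M^{-1}=\frac1T\begin{pmatrix}f&1\\1&f\end{pmatrix},\tag{10}$$

*and $f+Th$ is a real polynomial. Moreover $\xi$ does not take both signs in any interval disjoint from $\operatorname{sp}(J)$.*

*Proof.* Now $A_0=A_N=-\Psi$, which gives (10). The second assertion follows from

$$A_N=a_N-z-h-b_{N-1}^2[(J'-z)^{-1}]_{N-1,N-1},$$

where the last term is absent if $N=1$. Finally, $e^L=(G_{00}-G_{0N})/(G_{00}+G_{0N})$ is the quotient of the Cauchy transforms of the spectral measures of $(e_0\mp e_N)/\sqrt2$. Both transforms increase on an interval free of spectrum, so each has argument $\pi$ on an initial segment and $0$ afterwards. The difference $\pi\xi$ of these arguments has one sign. ∎

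**3. Sequences that are extremal under a change of weight.** Let $K\subset[m,1]$ be compact. Consider pairs $(\mu_j,n_j)$, where $\mu_j$ has infinite support contained in $K$, $n_j\to\infty$ and $q_{n_j}(\mu_j)\to\lambda$. The number $\lambda$ is the *value* of the sequence.

DEFINITION. The sequence is *minimal on $K$* if $\liminf_j q_{n_j}(e^\phi\mu_j)\ge\lambda$ for every real $\phi\in C(K)$. It is *maximal on $K$* if $\limsup_j q_{n_j}(e^\phi\mu_j)\le\lambda$ for every such $\phi$.

After passing to a subsequence it is always assumed that $J_{n_j}(\mu_j)\to J$. Then $\operatorname{sp}(J)\subset K$ and $R(0)=\lambda$, so Lemma 1 applies when $\lambda>0$. The index $j$ is often omitted.

LEMMA 3. *For a minimal or maximal sequence with $\lambda>0$ one has $G_{00}\equiv G_{NN}$. In the minimal case $|f|\ge1$ on $\mathbb C_+$. In the maximal case, at every $z\in\mathbb C_+$ with $|f(z)|>1$,*

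$$m^2(1-|f|^{-2})\sum_{k\ge N}|G_{kN}|^2\le\sum_{k=0}^N|G_{k0}|^2.\tag{11}$$

*Proof.* For real $\phi\in C(K)$ and small real $\varepsilon$,

$$\begin{aligned}\frac{Q_k((1+\varepsilon\phi)\mu)}{Q_k(\mu)}&=\min_{y\in V_k}\big((1+\varepsilon\phi)(v_k+y),\,v_k+y\big)\\&=1+\varepsilon(\phi v_k,v_k)-\varepsilon^2\|\Pi_k\phi v_k\|^2+O(|\varepsilon|^3),\end{aligned}$$

uniformly in $\mu$ and $k$. Compare $k=l$ with $k=n$, using both signs of $\varepsilon$. Extremality gives first

$$(\phi v_l,v_l)-(\phi v_n,v_n)\to0.\tag{12}$$

It then shows that $\|\Pi_n\phi v_n\|^2-\|\Pi_l\phi v_l\|^2$ has lower limit $\ge0$ in the minimal case and upper limit $\le0$ in the maximal case. These statements extend to complex $\phi$ by taking real and imaginary parts. Put $d_k=\operatorname{dist}(\phi v_k,V_k)$. By (12) for $|\phi|^2$,

$$\liminf(d_l^2-d_n^2)\ge0\ \ \text{(minimal)},\qquad\limsup(d_l^2-d_n^2)\le0\ \ \text{(maximal)}.\tag{13}$$

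Take $\phi=t/(t-z)$ with $z\in\mathbb C_+$. Then (12) reads $G_{00}(z)/G_{00}(0)=G_{NN}(z)/G_{NN}(0)$. Comparison at infinity gives $G_{00}(0)=G_{NN}(0)$, so $G_{00}\equiv G_{NN}$. By (5), $v_n(z)/v_l(z)\to-1/f(z)$.

Since $\phi v_k-v_k(z)\phi\in V_k$, the distance from $\phi v_n$ to $V_l$ is $|v_n(z)/v_l(z)|\,d_l$. Therefore

$$d_l^2-d_n^2=\big(1-|v_n(z)/v_l(z)|^2\big)d_l^2-\|(\Pi_l-\Pi_n)\phi v_n\|^2.$$

Also $(\phi p_i,p_k)=G_{ik}(z)$. Hence (6), (7) and the description of $V_l^\perp$ give

$$d_l^2\ge m^2\sum_{k\ge l}|G_{kl}(z)|^2,\qquad\|(\Pi_l-\Pi_n)\phi v_n\|^2\le\sum_{k=n}^l|G_{kn}(z)|^2.$$

In particular $d_l$ stays away from zero. Both remaining assertions now follow from (13), with Fatou's lemma for (11). ∎

COROLLARY 2. *If $|K\setminus\Sigma|=0$, every minimal sequence on $K$ has $\lambda\le\lambda_N^-(\Sigma)$.*

*Proof.* Assume $\lambda>0$. Since $|F|\le1$ on $\mathbb C_+$, one has $|\xi|\le\frac12$. Outside $K$ the boundary values of $F$ are real by (10), so $\xi$ is an integer there and must vanish. Thus $\xi$ is admissible for $\frac12\chi_\Sigma$, and (9) applies. ∎

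LEMMA 4. *For a maximal sequence on $K$ with $\lambda>0$ there is an open set $O\subset\mathbb R\setminus\{T=0\}$, containing $\mathbb R\setminus[m,1]$, such that:*

(i) *$f$ is analytic and real on $O$, with $|f|>1$ and $\xi=0$ there;*

(ii) *every bounded component of $O$ has a zero of $T$ as an endpoint;*

(iii) *$|\xi|\ge1-\frac12\chi_K$ almost everywhere outside $O$.*

*Proof.* Take a closed disc with real center that contains no zero of $T$. Consider its points $z\in\mathbb C_+$ with $|f(z)|>1$; constants $C$ may depend on the disc. The numbers $G_{k0}/G_{00}$, $0<k<N$, are obtained from the boundary values $1$ and $-1/f$ by inverting $J'-z$, so they are bounded. Also $(G_{kN})_{k>N}=-b_NG_{NN}(J_+-z)^{-1}e_{N+1}$. Hence (11) gives

$$\Theta(z):=\int\frac{d\rho(t)}{|t-z|^2}\le\frac{C}{1-|f|^{-2}}.\tag{14}$$

Now $|h|^2\le\Theta$, $|h'|\le\Theta$, and $f+Th$ is a polynomial. Applying (14) where $|f|\ge2$ shows that $f$ is bounded in the upper half-disc. It follows that $|f'|\le C/(|f|-1)$ wherever $|f|>1$. So $(\max(|f|,1)-1)^2$ is Lipschitz in the half-disc.

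Consequently $\max(|f|,1)$ extends continuously to $\mathbb R\setminus\{T=0\}$. Let $O$ be the set where the extension exceeds 1. It contains $\mathbb R\setminus[m,1]$, where $|F|<1$. Near a point of $O$ the function $\Theta(z)=\operatorname{Im}h(z)/\operatorname{Im}z$ is bounded, so $\rho$ vanishes near that point. This proves (i).

On a component of $O$ the function $TL$ is real and has no zero. It increases, since $\operatorname{Im}(TL)>0$ on $\mathbb C_+$. At a finite endpoint that is not a zero of $T$ one has $|f|\to1$, hence $|TL|\to\infty$. A monotone continuous function without zeros cannot do this at both ends. This proves (ii).

Almost everywhere outside $O$ one has $|f|\le1$, so $e^L=(f+1)/(f-1)$ has nonpositive real part and $|\xi|\ge\frac12$. Outside $K$ the function $\xi$ is integer valued. This proves (iii). ∎

**4. The effect of point masses.** To reach the upper endpoint, masses must also be added outside $K$. Let $X\subset[m,1]\setminus K$ be finite. A sequence on $K\cup X$ with value $\lambda$ is *$X$-maximal* if

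$$\limsup_j q_{n_j-i}(e^\phi\mu_j|_K+\omega_j)\le\lambda$$

for every integer $i\ge0$, every real $\phi\in C(K)$ and all measures $\omega_j$ on $X$. Such a sequence is maximal on $K\cup X$.

LEMMA 5. *Let $X$ have at least $N$ points, and let $\lambda$ be the value of an $X$-maximal sequence. Then $\lambda>0$, and there is an $X$-maximal sequence with value $\lambda$ for which $O\cap X=\emptyset$.*

*Proof.* First put $\mu=\mu_j|_K$ and $n=n_j$. Choose $N$ points $x$ of $X$, and let $B$ be the monic polynomial with these zeros. Put $w_x=\int p_n\,d\mu/(t-x)$ and $\omega=\sum w_x^2\delta_x$. For a measure $\sigma$, let $\vartheta_k(\sigma)$ be the least $L^2(\sigma)$ norm of a monic polynomial of degree $k$.

If $P$ is monic of degree $l$, the polynomial part of $P/B$ is monic of degree $n$. Partial fractions therefore give

$$\vartheta_n(\mu)=\int\frac PB\,p_n\,d\mu-\sum_x\frac{P(x)w_x}{B'(x)}\le C\|P\|_{L^2(\mu+\omega)}.$$

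By (5), also $\vartheta_n(\mu+\omega)^2\le\vartheta_n(\mu)^2\big(1+\sum_xG_{nn}(x)^2\big)\le C\vartheta_n(\mu)^2$. The constants depend only on $K$ and $X$. So for $\mu+\omega$ the product $b_n\cdots b_{l-1}=\vartheta_l/\vartheta_n$ is bounded below independently of $j$. Fortuna's inequality $Q_{k+1}/Q_k\ge b_k^2$ [1, § 3] now gives $\lambda>0$.

Among the $X$-maximal sequences with value $\lambda$, choose one for which the set $X_1\subset X$ of points charged by some $\mu_j$ has the fewest elements. Suppose that $x\in O\cap X$. By (10), $M$ is analytic at $x$ and $G_{NN}(x)\ne0$.

Now write $\mu=\mu_j$, $\eta=\mu(\{x\})/x$ and $\kappa_k=\max\{P(x)^2:P\in V_k,\ \|P\|\le1\}$. Then $\eta\kappa_k<1$. Minimizing $1+\|y\|^2+s(v_k(x)+y(x))^2$ over $y\in V_k$ gives

$$\frac{Q_k(\mu+sx\delta_x)}{Q_k(\mu)}=1+\frac{s\,v_k(x)^2}{1+s\kappa_k},\qquad s\ge-\eta.\tag{15}$$

As $s\to\infty$, the numerator on the left tends to $Q_{k-1}((1-t/x)^2\mu)$. There are two cases.

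I. *$x\in X_1$.* The point $x$ is isolated in $K\cup X$, and the spectral measures of $e_0,e_N$ for $J$ do not charge it. Hence $\eta p_k(x)^2\to0$ for $k=n,l$. Since $J'-x$ is invertible, the recurrence gives the same for $n<k<l$. By (6) and (7), $\eta(\kappa_l-\kappa_n)\to0$, and $\eta v_k(x)^2\to0$ for $k=n,l$. Pass to a subsequence on which $\eta\kappa_n$ and $\eta\kappa_l$ have a common limit $c$.

If $c=0$, take $s=-\eta$, which removes the mass at $x$. If $c>0$, let $s\to\infty$, which leads to the pairs $((1-t/x)^2\mu_j,\,n_j-1)$. In either case (15) tends to 1 for $k=n,l$. The new sequence is $X$-maximal with value $\lambda$ and charges fewer points, a contradiction.

II. *$x\notin X_1$.* Then $x$ has positive distance from $K\cup X_1$, so the resolvents at $x$ are uniformly bounded and their entries converge to those for $J$. By (5) and (6), $v_n(x)/v_l(x)\to-1/f(x)$ and

$$\kappa_l\le\sum_{k\le l}p_k(x)^2=p_l(x)^2\sum_{k\le l}\frac{G_{kl}(x)^2}{G_{ll}(x)^2}\le Cv_l(x)^2.$$

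Take $s=\varepsilon/v_l(x)^2$ in (15). This multiplies $q_n$ by a factor whose lower limit is at least

$$\frac{1+\varepsilon/(1+C\varepsilon)}{1+\varepsilon/f(x)^2}.$$

For small $\varepsilon>0$ this exceeds 1, contrary to $X$-maximality. ∎

LEMMA 6. *Let $|K\setminus\Sigma|=0$, and let $X$ have at least $4N$ points within distance $\delta$ of each point of $S$. Then every $X$-maximal sequence satisfies*

$$2\operatorname{artanh}\sqrt\lambda\ \ge\ D_N(1-\tfrac12\chi_\Sigma)-4Nm^{-N}\delta.$$

*Proof.* By Lemma 5 assume $O\cap X=\emptyset$. By Lemma 4(ii), $O$ has at most $2N$ components and fewer than $4N$ boundary points. Thus $\overline O$ contains fewer than $4N$ points of $X$. For a component $\Delta$ of $\overline O$, the interval $\Delta^*$ of its points at distance greater than $\delta$ from its ends is therefore disjoint from $S$.

Let $\zeta$ be admissible for $1-\frac12\chi_\Sigma$. If $\Delta$ is unbounded, then $\zeta=0$ on $\Delta^*$. If $\Delta$ is bounded, then $\zeta$ has one sign on $\Delta^*$, and $\Delta$ contains a zero of $T$.

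Move the zeros of $T$ lying in each bounded $\Delta$ to the ends of $\Delta$, and normalize the resulting polynomial by $p(0)=1$. Either sign of $p$ inside $\Delta$ can be obtained in this way; choose it so that $\zeta p\le0$ on $\Delta^*$. Outside $\overline O$ the sign of $p$ is that of $T/T(0)$, so $\xi p$ has one sign. All zeros of $p$ lie in $[m,1]$, so $|p(t)|/t\le m^{-N}$ there. By (3) and Lemma 4(iii),

$$\int\zeta\,\frac{dt}{t}=\int\zeta p\,\frac{dt}{t}\le\int|\xi p|\,\frac{dt}{t}+4Nm^{-N}\delta=\Big|\int\xi\,\frac{dt}{t}\Big|+4Nm^{-N}\delta.$$

The same holds for $-\zeta$, and (9) completes the proof. ∎

**5. Extremal behavior near an arbitrary initial gradient.** A change of weight is not a small perturbation. It will be replaced by polynomial factors, which can be produced by arbitrarily small masses.

Let $K,X,Y$ be disjoint compact subsets of $[m,1]$, with $X$ finite and $Y$ nonempty and perfect. Let $\nu$ have infinite support contained in $K$. Denote by $\mathcal P$ the set of finite products of factors $1-t/y$, $y\in Y$.

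LEMMA 7. *The functions $c+\log\big((\tilde s/s)^2\big)$, where $c\in\mathbb R$ and $s,\tilde s\in\mathcal P$ have equal degrees, are dense in the real space $C(K)$.*

*Proof.* Their closure is an additive group. Given $y\in Y$ and $a\in\mathbb R$, take $y_k\to y$ in $Y\setminus\{y\}$ and integers $i_k$ with $2i_k(y-y_k)\to a$. Then

$$2i_k\log\Big|\frac{t-y_k}{t-y}\Big|\to\frac a{t-y}$$

uniformly on $K$. So the closure contains the linear span of the functions $1/(t-y)$, $y\in Y$. If a signed measure on $K$ annihilates this span, its Cauchy transform vanishes on $Y$, hence on the connected set $\mathbb C\setminus K$. The measure is then zero. ∎

For an infinite set $\mathcal N$ of positive integers and $r\in\mathcal P$, put

$$\gamma_-(r)=\liminf_{n\in\mathcal N}q_{n-\deg r}(r^2\nu),\qquad\gamma_+(r)=\limsup_{n\to\infty}\ \sup_\omega q_n(r^2\nu+\omega).$$

Here and in Lemmas 8 and 10, $\omega$ ranges over all measures on $X$.

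LEMMA 8. *There are a minimal sequence on $K$ with value at least $\inf_r\gamma_-(r)$ and an $X$-maximal sequence with value at most $\sup_r\gamma_+(r)$.*

*Proof.* Choose functions $\psi_i=\log\big((\tilde s_i/s_i)^2\big)$, $i\ge0$, as in Lemma 7, dense modulo constants, with $s_0=\tilde s_0=1$. Put

$$\lambda=\sup_{s\in\mathcal P}\ \inf_{r\in\mathcal P}\gamma_-(sr).$$

Given $j$, choose $s$ so that $\gamma_->\lambda-1/j$ on all multiples of $s$ in $\mathcal P$. Then choose a multiple $r_j$ of $ss_1\cdots s_j$ with $\gamma_-(r_j)<\lambda+1/j$. For $i\le j$, the polynomial $r_j\tilde s_i/s_i$ is a multiple of $s$ with the same degree as $r_j$. Hence there is $n_j\ge j$ such that

$$q_{n_j}(r_j^2\nu)<\lambda+1/j,\qquad q_{n_j}(e^{\psi_i}r_j^2\nu)>\lambda-1/j\quad(0\le i\le j).$$

By (4), the sequence $(r_j^2\nu,n_j)$ is minimal with value $\lambda$.

For the second assertion put $\lambda=\inf_s\sup_r\gamma_+(sr)$. Choose $s$ with $\gamma_+<\lambda+1/j$ on its multiples, and a multiple $r_j$ of $ss_1\cdots s_j$ with $\gamma_+(r_j)>\lambda-1/j$. There are $n_j\ge2j$ and $\omega_j$ such that

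$$q_{n_j}(r_j^2\nu+\omega_j)>\lambda-1/j,\qquad q_n(e^{\psi_i}r_j^2\nu+\omega)<\lambda+1/j$$

for all $n\ge n_j-j$, all $i\le j$ and all $\omega$. A constant factor in front of $\nu$ can be absorbed by rescaling $\omega$. So, by (4), the sequence $(r_j^2\nu+\omega_j,n_j)$ is $X$-maximal with value $\lambda$. ∎

For a finite set $Z$ write $r_Z=\prod_{x\in Z}(1-t/x)$.

LEMMA 9. *Let $\mu_0$ have infinite support contained in $K$, let $E\subset[m,1]\setminus K$ be finite, and let $\eta>0$. Then*

$$Q_{n-\#Z}(r_Z^2\mu)/Q_n(\mu)\to1\qquad(n\to\infty),$$

*uniformly over $\mu=\mu_0+\sigma$, with $\sigma$ a measure on $E$, and over sets $Z\subset\{x\in E:\sigma(\{x\})\ge\eta\}$.*

*Proof.* The numerator is the minimum defining $Q_n(\mu)$ under the added condition $P=0$ on $Z$. So the quotient is at least 1.

Given $\varepsilon>0$, the Weierstrass theorem provides polynomials $B_x$, $x\in E$, that equal 1 at $x$, vanish at $0$ and on $E\setminus\{x\}$, and have norm less than $\varepsilon$ in $L^2(d\mu_0/t)$. When $n$ exceeds their degrees, the minimizer $P$ for $Q_n(\mu)$ is orthogonal to each $B_x$. Hence $|P(x)|\le\varepsilon\|P\|/\eta$ on $Z$. The polynomial $P-\sum_{x\in Z}P(x)B_x$ satisfies the added condition and agrees with $P$ at $0$ and on $E\setminus Z$. Its norm is at most $(1+\#E\,\varepsilon^2/\eta)\|P\|$. ∎

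LEMMA 10. *Let the interval $(c_1,c_2)$ meet $[\lambda_N^-(\Sigma),\lambda_N^+(\Sigma)]$. For any $g\in U$, $\varepsilon>0$ and $n_0$, there are $n\ge n_0$ and $g'\in U$ with $\|g'-g\|<2\varepsilon$, $Q_n(\mu_{g'})>0$ and $c_1<q_n(\mu_{g'})<c_2$.*

*Proof.* Choose $\delta$ so small that the inequality of Lemma 6 forces $\lambda>c_1$. Let $Z$ be a finite set of atoms of $\mu_g$ such that the other atoms have total mass less than $\varepsilon^2/2$, and put $d=\#Z$. Choose a finite set $X\subset\operatorname{sp}(H)\setminus(Z\cup\{\alpha\})$ with at least $4N$ points within distance $\delta$ of each point of $S$. The remaining data depend on $\mu_g$.

I. *The continuous part $\mu_c$ of $\mu_g$ is nonzero.* Let $Y$ be a nonempty perfect subset of $\operatorname{supp}\mu_c$, disjoint from $X\cup Z$ and of sufficiently small $\mu_c$-measure. Since $\mu_c$ is carried by the union of $\Sigma$ and a Lebesgue null set, there is a compact $K$ disjoint from $X\cup Y\cup Z$ with

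$$|K\setminus\Sigma|=0,\qquad\mu_c(K)>0,\qquad\mu_c(\mathbb R\setminus K)<\varepsilon^2/2.$$

Put $\nu=r_Z^2\mu_g|_K$ and $K_0=K\cup Z$.

II. *The measure $\mu_g$ is purely atomic.* Take distinct points of $\operatorname{sp}(H)\setminus(X\cup Z)$ tending to $\alpha$. Let $\nu$ consist of positive masses at these points, let $K=\operatorname{supp}\nu$, and let $Y$ be a nondegenerate closed interval in $[m,1]\setminus(K\cup X)$. Put $K_0=Z$.

In both cases $\|g-\chi_{K_0}(H)g\|<\varepsilon$. Let $\mathcal M_n$ be the set of measures $\mu=\mu_g|_{K_0}+\tau$ with $Q_n(\mu)>0$, where $\tau$ has finite support in $\operatorname{sp}(H)\setminus K_0$ and mass less than $\varepsilon^2$. This set is convex, so $W_n=q_n(\mathcal M_n)$ is an interval. It will be shown that, for every $r\in\mathcal P$,

$$\sup_\omega\operatorname{dist}\big(q_{n-\deg r}(r^2\nu+\omega),\,W_{n+d}\big)\to0\qquad(n\to\infty).\tag{16}$$

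In case I it suffices, by (4) and because $Y$ is perfect, to treat $r$ with simple zeros. Let $E=Z\cup\{r=0\}\cup X$. Take $\eta>0$ smaller than $\varepsilon^2/\#E$ and than each mass of $\mu_g$ on $Z$. The measure

$$\mu=\mu_g|_{K_0}+\eta\sum_{r(y)=0}\delta_y+(r_Zr)^{-2}\omega$$

satisfies $(r_Zr)^2\mu=r^2\nu+\omega$. By Lemma 9, $q_{n+d}(\mu)-q_{n-\deg r}(r^2\nu+\omega)\to0$ uniformly in $\omega$.

Now lower to $\eta$ every mass of $\mu$ on $X$ that exceeds $\eta$. The resulting measure $\tilde\mu$ belongs to $\mathcal M_{n+d}$. If $Z'$ is the set of altered points, then $r_{Z'}^2\mu=r_{Z'}^2\tilde\mu$. So Lemma 9 also gives $q_{n+d}(\mu)-q_{n+d}(\tilde\mu)\to0$ uniformly. This proves (16) in case I.

In case II fix $n\ge\deg r$ and $\omega$. Approximate $r^2\nu+\omega$ weakly by a measure $\sigma$ with finite support in $\operatorname{sp}(H)\setminus Z$, having more than $n+N$ points. Add to $\mu_g|_Z$ small masses at $\deg r$ points of $\operatorname{sp}(H)\setminus(Z\cup\operatorname{supp}\sigma)$. This gives a measure $\mu_1$ with support $Z_1$. For small $c>0$ the measure $\mu_1+c\,r_{Z_1}^{-2}\sigma$ belongs to $\mathcal M_{n+d}$. As $c\to0$,

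$$q_{n+d}(\mu_1+c\,r_{Z_1}^{-2}\sigma)=q_{n+d}(c^{-1}\mu_1+r_{Z_1}^{-2}\sigma)\to q_{n-\deg r}(\sigma),$$

because the minimizers are forced to vanish on $Z_1$ in the limit. So the distance in (16) is zero.

By Lemmas 6 and 8, $\gamma_+(r)>c_1$ for some $r$. By (16), the set $\mathcal N=\{n:\sup W_{n+d}>c_1\}$ is infinite. With this $\mathcal N$, Corollary 2 and Lemma 8 give an $r$ with $\gamma_-(r)<c_2$. By (16) again, $\inf W_{n+d}<c_2$ for infinitely many $n\in\mathcal N$. Hence the interval $W_n$ meets $(c_1,c_2)$ for some $n\ge n_0$.

Take $\mu=\mu_g|_{K_0}+\tau\in\mathcal M_n$ with $c_1<q_n(\mu)<c_2$. Surround the atoms $x$ of $\tau$ by disjoint short open intervals not meeting $K_0$, and choose unit vectors $g_x$ in the corresponding spectral subspaces. Put

$$g'=\chi_{K_0}(H)g+\sum_x\tau(\{x\})^{1/2}g_x.$$

Then $\|g'-g\|<2\varepsilon$, and $\mu_{g'}\to\mu$ weakly as the intervals shrink. The continuity of $Q_n$ and $Q_{n+N}$ completes the proof. ∎

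The results of §§ 2–5 combine into the main statement.

**THEOREM.** *Let $H$ be selfadjoint with infinite spectrum contained in $[m,1]$, $m>0$, and let $\lambda_N^\pm$ be defined by* (2).

(a) *If the CGM does not terminate for $g_0$, then for every $N\ge1$*

$$\lambda_N^-(\Sigma(g_0))\le\liminf_{n\to\infty}\frac{Q_{n+N}}{Q_n}\le\limsup_{n\to\infty}\frac{Q_{n+N}}{Q_n}\le\lambda_N^+(\Sigma(g_0)).$$

(b) *There is a dense $G_\delta$ set of $g_0\in U$ for which the CGM does not terminate, $\Sigma(g_0)=\Sigma$, and, for every $N\ge1$, the set of limit points of $Q_{n+N}/Q_n$ is exactly $[\lambda_N^-(\Sigma),\lambda_N^+(\Sigma)]$.*

*Proof.* (a) Let $\mu=\mu_{g_0}$ and $K=\operatorname{supp}\mu$. Every limit point of $q_n(\mu)$ equals $R(0)$ for a right limit of $\mu$. So (R) and Corollary 1 give the lower bound.

For the upper bound put $\lambda=\sup_{\phi\in C(K)}\limsup_nq_n(e^\phi\mu)$, and assume $\lambda>0$. Let $\psi_0=0,\psi_1,\dots$ be dense in $C(K)$. Choose $\mu_j=e^{\phi_j}\mu$ with $\limsup_n q_n(\mu_j)>\lambda-1/j$. Then choose $n_j\ge j$ so that

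$$q_{n_j}(\mu_j)>\lambda-1/j,\qquad q_{n_j}(e^{\psi_i}\mu_j)<\lambda+1/j\quad(0\le i\le j),$$

and so that $J_{n_j}(\mu_j)$ is within $1/j$ of a right limit of $\mu_j$, in a fixed metric on $\mathcal J$. This sequence is maximal. By (R), its limit $J$ is reflectionless on $\Sigma(g_0)$ and has spectrum in $S$. By Lemmas 1, 2 and 3, $\xi$ is admissible for $1-\frac12\chi_{\Sigma(g_0)}$. Now (9) gives $\lambda\le\lambda_N^+(\Sigma(g_0))$.

(b) The map $g\mapsto\mu_g'$ is continuous into $L^1$, so $|\Sigma(g)|$ is lower semicontinuous. The density $\mu'_{g+\theta\tilde g}(t)$ is a polynomial of degree at most two in $\theta$, with extreme coefficients $\mu'_g(t)$ and $\mu'_{\tilde g}(t)$. By Fubini's theorem, $\Sigma(g+\theta\tilde g)\supset\Sigma(g)\cup\Sigma(\tilde g)$ for almost all real $\theta$. Since $\Sigma$ is a countable union of sets $\Sigma(\tilde g)$, the sets $\{g:|\Sigma(g)|>|\Sigma|-1/k\}$, $k\ge1$, are open and dense.

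For each $N$, each $n_0$ and each interval $(c_1,c_2)$ with rational ends that meets $[\lambda_N^-(\Sigma),\lambda_N^+(\Sigma)]$, consider

$$\{g:\ Q_n(\mu_g)>0\text{ and }c_1<q_n(\mu_g)<c_2\text{ for some }n\ge n_0\}.$$

This set is open, and it is dense by Lemma 10. By Baire's theorem, the intersection of all the sets in both families is a dense $G_\delta$. For its elements the CGM does not terminate, $\Sigma(g_0)=\Sigma$, and every point of $[\lambda_N^-(\Sigma),\lambda_N^+(\Sigma)]$ is a limit point. By (a) there are no others. ∎

Part (b) concerns Baire category. It makes no assertion about initial gradients drawn from a probability distribution.

**6. Converses of the known conditions, and examples.** Call $g_0$ *generic* if it belongs to the set in part (b). For $N=1$ condition (1) is void and $D_1(w)=\int_\alpha^\beta w\,dt/t$, which gives the interval displayed in § 1. This interval is a single point exactly when $\Sigma$ has full measure in $[\alpha,\beta]$, and it contains 0 exactly when $|\Sigma|=0$. Converses to P3 and P4 follow.

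COROLLARY 3. *For generic $g_0$, the ratio $Q_{n+1}/Q_n$ converges if and only if $|[\alpha,\beta]\setminus\Sigma|=0$. Its lower limit is zero if and only if $H$ has no absolutely continuous spectrum.*

The exact form of P1 is also obtained.

COROLLARY 4. *If $S$ has at most $N$ points, then $Q_{n+N}/Q_n\to0$ for every nonterminating $g_0$. Otherwise this holds only for $g_0$ in a set of first category.*

*Proof.* In the first case there are at most $N-1$ gaps. An admissible $\zeta$ then either has no gap to be carried by or has at most $N-2$ changes of sign, so it vanishes by (1). Thus $\lambda_N^+=0$.

Otherwise take $x_0<\dots<x_N$ in $S$. There is a nonzero $\zeta$ with $|\zeta|\le\frac12$, constant on each $(x_{i-1},x_i)$ and zero elsewhere, that satisfies the $N-1$ conditions (1). It is admissible for $1-\frac12\chi_\Sigma$. The function $\zeta/t$ has at most $N-1$ changes of sign, so it cannot annihilate all polynomials of degree less than $N$. Hence $\int\zeta\,dt/t\ne0$ and $\lambda_N^+(\Sigma)>0$. ∎

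EXAMPLE 1. *Let $H$ be multiplication by $t$ in $L^2([\frac1{16},\frac18]\cup[\frac12,1])$. For generic $g_0$ the limit points of $Q_{n+1}/Q_n$ fill $[\frac19,\frac{49}{81}]$.*

*Proof.* Here $\int_\Sigma dt/t=\log4$ and $\beta/\alpha=16$. ∎

EXAMPLE 2. *Let $m<1$, and let $\operatorname{sp}(H)$ accumulate exactly at $m$ and $1$. Then $Q_{n+2}/Q_n\to0$ for every nonterminating $g_0$. Nevertheless, for generic $g_0$ the limit points of $Q_{n+1}/Q_n$ fill $[0,((1-m)/(1+m))^2]$, whose right end is the worst factor of steepest descent.*

*Proof.* Apply Corollary 4 with $N=2$, and the Theorem with $N=1$ and $|\Sigma|=0$. ∎

## REFERENCES

[1] Z. FORTUNA, *Some convergence properties of the conjugate gradient method in Hilbert space*, SIAM J. Numer. Anal., 16 (1979), pp. 380–384.

[2] J. W. DANIEL, *The conjugate gradient method for linear and nonlinear operator equations*, SIAM J. Numer. Anal., 4 (1967), pp. 10–26.

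[3] R. WINTHER, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., 17 (1980), pp. 14–17.

[4] R. HERZOG AND E. SACHS, *Superlinear convergence of Krylov subspace methods for self-adjoint problems in Hilbert space*, SIAM J. Numer. Anal., 53 (2015), pp. 1304–1324.

[5] H. STAHL AND V. TOTIK, *General Orthogonal Polynomials*, Cambridge University Press, Cambridge, 1992.

[6] O. NEVANLINNA, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

[7] A. POLTORATSKI AND C. REMLING, *Reflectionless Herglotz functions and Jacobi matrices*, Comm. Math. Phys., 288 (2009), pp. 1007–1021.

[8] M. SHAMIS AND S. SODIN, *On the measure of the absolutely continuous spectrum for Jacobi matrices*, J. Approx. Theory, 163 (2011); arXiv:1007.5033.

[9] E. A. RAKHMANOV, *On the asymptotics of the ratio of orthogonal polynomials. II*, Math. USSR-Sb., 46 (1983), pp. 105–117.

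[10] S. A. DENISOV, *On Rakhmanov's theorem for Jacobi matrices*, Proc. Amer. Math. Soc., 132 (2004), pp. 847–852.

[11] C. REMLING, *The absolutely continuous spectrum of Jacobi matrices*, Ann. of Math., 174 (2011), pp. 125–171; arXiv:0706.1101.

[12] F. PEHERSTORFER, *Orthogonal polynomials on several intervals: accumulation points of recurrence coefficients and of zeros*, arXiv:1001.0478.

[13] J. DOMBROWSKI, *Quasitriangular matrices*, Proc. Amer. Math. Soc., 69 (1978), pp. 95–96.

[14] C. REMLING, *Uniqueness of reflectionless Jacobi matrices and the Denisov–Rakhmanov theorem*, Proc. Amer. Math. Soc., 139 (2011); arXiv:1006.2780.

[15] S. V. BREIMESSER AND D. B. PEARSON, *Asymptotic value distribution for solutions of the Schrödinger equation*, Math. Phys. Anal. Geom., 3 (2000), pp. 385–403.

[16] A. POLTORATSKI AND C. REMLING, *Approximation results for reflectionless Jacobi matrices*, Int. Math. Res. Not. (2011); arXiv:1005.2149.

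[17] M. G. KREIN AND A. A. NUDELMAN, *The Markov Moment Problem and Extremal Problems*, American Mathematical Society, Providence, RI, 1977.

[18] W. CRAIG, *The trace formula for Schrödinger operators on the line*, Comm. Math. Phys., 126 (1989), pp. 379–407.

[19] CH. POMMERENKE, *Über die analytische Kapazität*, Arch. Math., 11 (1960), pp. 270–277.

[20] P. NEVAI, *Orthogonal Polynomials*, Mem. Amer. Math. Soc., 18 (1979), no. 213.
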